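# Lower bounds for slow annealing with the Lagrange and barrier function algorithm for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrange and barrier function algorithm of Dang and Xu, like the softassign algorithm, minimizes a relaxed tour length with a concave penalty of weight $\rho$ and an entropy barrier whose parameter is gradually lowered. We show that arbitrarily slow cooling can select a very long tour. Our results concern runs in which every stage starts from a small random perturbation of the preceding output and is solved exactly, or to a sufficiently small tolerance. They hold with probability tending to one as first the perturbation and then the cooling rate tend to zero. For large $n$ divisible by four, we construct $n$ points in $\mathbb R^3$ on which the tour is at least $n/200$ times the optimum whenever $\rho$ exceeds a constant times $n$ diameters. We also construct metric instances with ratio $\Omega(n)$ for every $\rho$ that makes the relaxed objective concave. Both bounds are optimal up to a constant factor. If $\rho$ is only required to be at least a fixed positive fraction of the diameter, we obtain metric instances with ratio $\Omega(n^{2/3})$.

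*Keywords:* Traveling salesman problem; Entropy-type barrier function; Deterministic annealing; Softassign; Approximation ratio; Lower bound

## 1. Introduction

The traveling salesman problem (TSP) asks for a shortest tour through $n$ cities. For symmetric distances satisfying the triangle inequality, no distance exceeds half the optimal length OPT, so every tour has length at most $(n/2)\,\mathrm{OPT}$. Simple heuristics do much better. The worst-case ratio is $\Theta(\log n)$ for the nearest neighbor rule (Rosenkrantz, Stearns & Lewis, 1977) and $\Theta(\sqrt n)$ for 2-opt (Chandra, Karloff & Tovey, 1999).

Hopfield and Tank (1985) wrote the tour length as a quadratic function of a matrix assigning cities to positions. Xu (1994) minimized this function with Lagrange multipliers and an entropy barrier. The softassign algorithm of Rangarajan, Gold and Mjolsness (1996) includes a negative quadratic term of weight $\rho$. Its convergence was proved by Rangarajan, Yuille and Mjolsness (1999) when $\rho$ makes the objective strictly concave on the feasible set. Dang and Xu (2001) added a line search and obtained stationary limit points for every $\rho$. They also noted that global minimum points of the barrier problems approach global minimum points of the relaxation, and advised keeping $\rho$ small for the sake of tour quality. It is natural to ask whether their convergence result can be strengthened to a guarantee on tour length, at least when the cooling is slow enough.

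The closest earlier work is that of Sato and Ishii (1996). They studied the bifurcations of mean-field annealing for the TSP and found that its outcome need be neither unique nor optimal. The first bifurcation had been located by linearization in Peterson and Söderberg (1989), and the stability of softassign was discussed by Jönsson and Söderberg (2001). The lower bounds of Manthey and van Rhijn (2022) and Jin, Klein and Williamson (2023) concern different methods, namely simulated annealing and the max entropy spanning tree algorithm. We know of no earlier lower bound that grows with $n$ for the ratio of the tour selected by barrier annealing. Hardness of approximation gives none, since the running time is unrestricted. Nor is it enough to exhibit a bad local minimum, since one has to prove that the annealing goes there.

In this paper we give such a proof for slow cooling with small random perturbations, in the sense defined in Section 2. Measure $\rho$ in units of the diameter. For $\rho_0$ between a positive constant and $n$, we construct a metric instance on which the ratio is $\Omega(n^{2/3}\rho_0^{1/3})$ for all $\rho\ge\rho_0$. Thus slow annealing can be worse than the worst case of 2-opt even when $\rho$ is a fixed fraction of the diameter, which is the order of magnitude used in the random tests of Dang and Xu. For softassign with a concave objective the worst-case ratio is $\Theta(n)$, the same order as for an arbitrary tour. When $\rho\ge Cn$ for a suitable constant $C$, this order is attained in three-dimensional Euclidean space.

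The proof shows that the first bifurcation selects a circulant matrix, which then collapses onto one prescribed tour without further cooling. It uses several known ideas. The local analysis follows the competition between rotating and standing waves in equivariant bifurcation theory (Golubitsky, Stewart & Schaeffer, 1988). Nearly resonant Fourier modes are known to cause discontinuous transitions of global minimizers in mean-field models (Carrillo, Gvalani, Pavliotis & Schlichting, 2020); here we must also determine where a descent trajectory lands. The reflection argument in Lemma 5 is that of two-point symmetrization (Baernstein & Taylor, 1976).

Section 2 specifies the algorithm and Section 3 the instances. Section 4 analyzes the departure from the uniform matrix, and Section 5 the subsequent collapse. The lower bounds are proved in Section 6, and their scope is discussed in Section 7.

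## 2. The barrier problem and the algorithm

Index cities and positions by $\mathbb Z_n$, and let $d_{ij}=d_{ji}$ be the distances. Let $P$ be the set of doubly stochastic $n\times n$ matrices, and let $U\in P$ have all entries $1/n$. Let $V$ be the space of matrices with zero row and column sums, and $\Pi$ the orthogonal projection onto $V$. Norms are Euclidean. The barrier problem is to minimize over $P$

$$e(v;\beta)=e_0(v)+\beta\sum_{i,k}(v_{ik}\ln v_{ik}-v_{ik}),\qquad e_0(v)=\sum_{i,j,k}d_{ij}v_{ik}v_{j,k+1}-\frac\rho2\sum_{i,k}v_{ik}^2 .$$

A positive matrix has a unique doubly stochastic rescaling of its rows and columns (Sinkhorn, 1964). Hence there is a unique $h(v)\in P$ of the form

$$h_{ik}(v)=\frac1{r_ic_k}\exp\Big(-\frac1\beta\frac{\partial e_0(v)}{\partial v_{ik}}\Big),\qquad r_i,c_k>0 .$$

By the implicit function theorem, $h$ is analytic in $v$, $\beta$ and the distances. Its fixed points are the stationary points of the barrier problem. We assume that it is computed exactly. The iteration of Dang and Xu is

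$$v^{t+1}=v^t+\theta_t\big(h(v^t)-v^t\big),\tag{1}$$

where $\theta_t\in[0,1]$ is found by exact line search on $e$, or by Armijo backtracking from $1$ with fixed parameters. Either rule may be used below. At a fixed point we put $\theta_t=1$.

Suppose that $e_0$ is concave on $P$ and $h=h(v)\ne v$. At $v_\theta=v+\theta(h-v)$, the derivative of $e$ in $\theta$ is at most $\beta(\ln v_\theta-\ln h)\cdot(h-v)$, which is negative for $\theta<1$. Exact line search then gives $\theta_t=1$, and (1) is the softassign iteration.

Call a trajectory of (1) with a positive starting point *admissible* if, for some $c_0>0$ and all $t$,

$$c_0\le\theta_t\le1,\qquad e(v^{t+1};\beta)\le e(v^t;\beta)-c_0\|h(v^t)-v^t\|^2 .\tag{2}$$

**Lemma 1.** Both step rules produce admissible trajectories. For fixed $n$ and $\rho$, one constant $c_0$ serves for all distances in $[0,2]$, all $\beta$ in a compact subset of $(0,\infty)$, and all $v^0$ with entries above a given positive number. Every admissible trajectory converges to a stationary point.

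**Proof.** The entries of $h$ are uniformly positive. The iterates therefore stay in a compact convex set of positive matrices, on which $\nabla e$ has a Lipschitz constant $\Lambda$. Moreover,

$$\nabla e(v;\beta)\cdot(h-v)=-\beta(\ln h-\ln v)\cdot(h-v)\le-\beta\|h-v\|^2 .$$

The slope at step length $\theta$ exceeds this initial slope by at most $\Lambda\theta\|h-v\|^2$. This gives (2) for both rules.

By (2), limit points are stationary and $e_t=e(v^t;\beta)$ decreases to a limit $e_\infty$. Convergence follows by the standard argument of Absil, Mahony and Andrews (2005). Near a limit point, the Łojasiewicz inequality for analytic functions gives, for some $\chi\in(0,1)$,

$$(e_t-e_\infty)^{1-\chi}\le C\|\Pi\nabla e(v^t;\beta)\|\le C'\|h(v^t)-v^t\|.$$

With (2), this yields $\|v^{t+1}-v^t\|\le C''\big((e_t-e_\infty)^\chi-(e_{t+1}-e_\infty)^\chi\big)$. Summing shows that a late iterate near the limit point is followed by a path of arbitrarily small length. □

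On every instance, $\partial e_0(U)/\partial v_{ik}$ depends only on $i$. Hence $U$ is stationary for every $\beta$, and annealing with exactly solved stages would stay at $U$ forever. We use the usual remedy of a small perturbation. Let $Y_0,Y_1,\ldots$ be independent random points of $P$ with a fixed common density.

*Step 0.* Choose $\eta,\sigma\in(0,1)$, and choose $\beta_0>0$ such that $e(\cdot\,;\beta_0)$ is convex on $P$. Put $v=U$ and $q=0$.

*Step 1.* Run (1) with $\beta=\beta_q$ from $v^0=(1-\sigma)v+\sigma Y_q$, and denote the limit by $v^{*,q}$.

*Step 2.* Put $v=v^{*,q}$ and $\beta_{q+1}=\eta\beta_q$, increase $q$ by one, and return to Step 1.

A run *returns* a tour if, for all large $q$, every permutation matrix nearest to $v^{*,q}$ encodes that tour. Dang and Xu round the entries at the threshold $0.9$. Whenever this produces a permutation matrix, it is the nearest one.

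**Definition.** *Slow annealing returns* a given tour if, for every $\zeta>0$, there is $\eta_0<1$ with the following property. For each $\eta\in(\eta_0,1)$ and all sufficiently small $\sigma>0$, the run returns that tour with probability at least $1-\zeta$.

Positive stopping tolerances are treated in Theorem 3. Multiplying the distances, $\rho$ and $\beta$ by a common factor does not change (1), so we keep the diameter between $1/2$ and $1$.

## 3. Two families of instances

Fix $\alpha\in(0,1]$. The number $\delta>0$ will be sufficiently small in terms of $\alpha$. The number $n\ge 2/\delta$ will be a multiple of four, sufficiently large in terms of $\alpha$ and $\delta$. In this section and Section 5, the positive constants $c,C$ depend at most on $\alpha$.

Put $\omega=2\pi/n$, and let $|x|$ be the circular distance from $x\in\mathbb Z_n$ to $0$. Both families have distances $d_{ij}=d(i-j)\in[0,1]$. We write $w=1-d$, and call $(0,1,\ldots,n-1)$ the *zigzag tour*.

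**Example 1.** Take $\alpha=1$ and any $\rho\ge n/\delta$. Place city $i$ at

$$\Big(\tfrac14\cos\omega i,\ \tfrac14\sin\omega i,\ \tfrac{(-1)^i}{100}\Big)\in\mathbb R^3 .$$

These are the vertices of an antiprism. The zigzag tour has length at least $n/50$. Visiting the two circles one after the other gives $\mathrm{OPT}\le\pi+2d(1)\le4$. The zigzag tour thus has ratio at least $n/200$.

**Example 2.** Take $\rho_0\in[\alpha,n]$ and any $\rho\ge\rho_0$. Put

$$L=\lfloor\delta n^{2/3}\rho_0^{1/3}\rfloor,\qquad\gamma=\frac\alpha8,\qquad w(x)=\Big(1-\frac{|x|}L\Big)_+\Big(1-\gamma+\gamma\cos\frac{\pi x}2\Big).$$

Each factor of $w$ lies in $[0,1]$ and is one minus a pseudometric. For $s_1,s_2,t_1,t_2\in[0,1]$,

$$(s_1+t_1-1)_+(s_2+t_2-1)_+\ge s_1s_2+t_1t_2-1 .$$

Indeed, if the left side vanishes then the right side is nonpositive. Otherwise their difference is $(1-s_1)(1-t_2)+(1-t_1)(1-s_2)$. It follows that $d$ is a metric, and its diameter is one.

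We have $d(1)\ge\gamma$ and $d(4)=4/L$. Visiting the residue classes modulo four in turn gives $\mathrm{OPT}\le4n/L+4\le8n/L$. The zigzag tour thus has ratio at least $\gamma L/8$.

For either example define

$$(\mathcal Lv)_{ik}=\rho v_{ik}+\sum_jw(i-j)(v_{j,k-1}+v_{j,k+1}),\qquad \lambda_j=\sum_xw(x)\cos j\omega x .$$

On $P$ we have $e_0(v)=n-\frac12v\cdot\mathcal Lv$. The Fourier modes $e^{\mathrm i\omega(ji+lk)}$ with $j,l\ne0$ diagonalize $\mathcal L$ on $V$, with eigenvalues $\rho+2\lambda_j\cos l\omega$. Put

$$Z=\rho+2\lambda_1\cos\omega,\qquad\beta_*=\frac Zn,\qquad\kappa_j=\frac{\rho+2\lambda_j\cos j\omega}Z .$$

A matrix $v\in P$ is *circulant with profile* $p$ if $v_{ik}=p(i-k)/n$. In that case $h(v)$ is circulant, with profile proportional to $\exp\big((K*p)/(n\beta)\big)$. Here $(K*p)(x)=\sum_yK(x-y)p(y)$, and

$$K=K_0+\rho\mathbf 1_{\{0\}},\qquad K_0(x)=w(x-1)+w(x+1).$$

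The Fourier multipliers of $K/Z$ are the numbers $\kappa_j$, and $\kappa_{\pm1}=1$.

For $m\in\{1,2\}$, call a function $f$ on $\mathbb Z_n$ *$m$-decreasing* if $f(x)\ge f(y)$ whenever $|x|\le|y|$ and $x\equiv y\pmod m$. Set

$$m=2,\quad\nu=\frac nZ\quad\text{in Example 1};\qquad m=1,\quad\nu=\frac{L^3}{Zn^2}\quad\text{in Example 2}.$$

**Lemma 2.** Both examples have the following properties.

1. $K_0$ is 2-decreasing and $K$ is $m$-decreasing.
2. The eigenvalues of $\mathcal L$ on $V$ lie in $(-Z,Z]$. The value $Z$ occurs only for $j,l\in\{1,-1\}$.
3. $\nu\le\delta$ and $1\le\kappa_0\le2$. For $2\le j\le n/2$, we have $\kappa_j\ge0$ and $c\nu\le1-\kappa_j\le Cj^2\nu$.
4. $\rho\ge4d(1)$ and $\rho/\beta_*\ge20\ln n$.

In Example 2, moreover, $3L/4\le\lambda_1\le L$, and $K(x)-K(x+1)\ge1/L$ for $0\le x\le L-2$.

**Proof.** In both examples, $K_0(x)-K_0(x+2)=w(x-1)-w(x+3)\ge0$ for $0\le x\le n/2-2$. So $K_0$ and $K$ are 2-decreasing. Also $\kappa_0\ge\kappa_1=1$, because $K\ge0$.

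In Example 1, $d(x)$ equals $\frac12|\sin(\omega x/2)|$ for even $x$, and differs from it by at most $1/50$ for odd $x$. The Fourier series of $|\sin(t/2)|$ gives

$$\Big|\frac{\lambda_j}n-\frac1{\pi(4j^2-1)}\Big|\le\frac1{100}+O(n^{-2}),\qquad1\le j\le n/2 .$$

Hence $0.09n\le\lambda_1\le0.12n$, and $|\lambda_j|\le0.032n$ for $2\le j\le n/2$. Since $\lambda_0\le n$ and $\rho\ge n/\delta$, all the assertions hold.

In Example 2, for $1\le x\le L-1$,

$$K(x)=2(1-\gamma)\Big(1-\frac xL\Big)+\frac{2\gamma}L\sin\frac{\pi x}2 .$$

Furthermore, $K(0)-K(1)=\rho-2\gamma/L$, $K(L)\le1/L\le K(L-1)$, and $K(x)=0$ for $|x|>L$. This proves the assertions about $K$.

To estimate the spectrum, write

$$\lambda_j=(1-\gamma)F(j\omega)+\frac\gamma2\Big(F\big(j\omega-\tfrac\pi2\big)+F\big(j\omega+\tfrac\pi2\big)\Big),$$

where $F$ is the Fejér kernel,

$$F(t)=\sum_{|x|<L}\Big(1-\frac{|x|}L\Big)\cos tx=\frac{\sin^2(Lt/2)}{L\sin^2(t/2)} .$$

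In particular, $0\le\lambda_j\le L$. Taylor's formula gives $L^3t^2/16\le L-F(t)\le L^3t^2/12$ for $0\le t\le1/L$. Also $F$ decreases on $[0,\pi/L]$ and is at most $L/2$ on $[\pi/L,\pi]$. Since $L\le\delta n$, we obtain $\lambda_1\ge3L/4$ and

$$F(\omega)-F(t)\ge L^3\omega^2/6\qquad(2\omega\le t\le\pi).$$

For $j\omega\le\pi/4$, the two shifted terms in $\lambda_j$ are $O(1/L)$. They are negligible because $L^3/n^2\ge\delta^3\alpha/2$. For $\pi/4<j\omega\le\pi$, we have $\lambda_j\le L/16+O(1/L)$. Thus $\lambda_1-\lambda_j\ge cL^3/n^2$ for $2\le j\le n/2$, and

$$c\nu\le\frac{2(\lambda_1-\lambda_j)\cos\omega}Z\le1-\kappa_j\le\kappa_0-\kappa_j=\frac1Z\sum_xK(x)(1-\cos j\omega x)\le Cj^2\nu .$$

The smallest eigenvalue on $V$ is $\rho-2\lambda_1$. It exceeds $-Z$, since $\lambda_1(1-\cos\omega)=O(1/n)$. This proves part 2.

The inequality $|\sin(Lt/2)|\le L|\sin(t/2)|$ gives $F(t)|\sin t|\le2$. So for $\pi/2<j\omega\le\pi$,

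$$2\lambda_j|\cos j\omega|\le2\gamma+O(1/L)\le\rho ,$$

and all $\kappa_j$ are nonnegative. The remaining assertions follow from $\rho+L\le Z\le\rho+2L$, $d(1)\le\gamma+1/L$ and $n\rho/L\ge n^{1/3}\alpha^{2/3}$. □

We next describe a set that the algorithm cannot leave. Let

$$\mu(v)=\sum_{i-k\notin\{0,1\}}v_{ik}.$$

The pairs with $i-k\in\{0,1\}$ form a cycle of length $2n$ in the bipartite graph of cities and positions. Exactly two permutation matrices therefore have $\mu=0$, and both encode the zigzag tour.

For every probability vector $f$ supported on $\{0,1\}$, we have

$$(K*f)(x)\le\max_y\,(K*f)(y)-\frac\rho2\qquad(x\notin\{0,1\}).\tag{3}$$

To see this, assume by the symmetry $x\mapsto1-x$ that $t=f(0)\ge1/2$, and use that $K_0$ is 2-decreasing. For even $x$, the left side is at most $(K*f)(0)-t\rho$. For odd $x$, it is at most $(K*f)(1)-(1-t)\rho$, while

$$(K*f)(0)-(K*f)(1)=(2t-1)\big(\rho-2d(1)+d(2)\big)\ge(2t-1)\rho/2 .$$

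**Lemma 3.** Let $v\in P$ satisfy $\mu(v)\le n^{-2}$. Then every permutation matrix nearest to $v$ encodes the zigzag tour, and $\mu(h(v))\le n^{-3}$ for all $\beta\le\beta_*$. The last bound also holds if $h$ is computed with a larger $\rho$, or with distances changed by at most $n^{-2}$.

**Proof.** By Birkhoff's theorem, $v=(1-s)\bar v+sY$, where $s\le n^{-2}$, $Y\in P$, and $\bar v$ is a convex combination of the two permutation matrices with $\mu=0$. The inner product of $\bar v$ with one of these two exceeds its inner product with any permutation matrix having $\mu>0$ by at least $1/2$. Passing from $\bar v$ to $v$ changes each such inner product by at most $1/n$. This proves the first assertion.

By (3), $h_{ik}(\bar v)\le e^{-\rho/(2\beta)}$ when $i-k\notin\{0,1\}$. Replacing $\bar v$ by $v$, and changing the distances as allowed, changes each entry of $\nabla e_0$ by at most $(4+\rho)n^{-2}$. Hence, for some real numbers $x_i,y_k$,

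$$h_{ik}(v)=h_{ik}(\bar v)\exp(\Delta_{ik}+x_i-y_k),\qquad|\Delta_{ik}|\le\Delta:=\frac{4+\rho}{\beta n^2}.$$

Sort the $2n$ numbers $x_i,y_k$, and suppose that two consecutive ones differ by more than $\Delta$. Let $I$ and $J$ be the sets of rows and columns above this gap. From $h(\bar v)$ to $h(v)$, all entries in $I\times J^c$ increase and all entries in $I^c\times J$ decrease. At least one of these blocks is nonempty. This is impossible, because the difference of their sums is $|I|-|J|$ for every matrix in $P$.

So $|x_i-y_k|\le(2n-1)\Delta$. For $i-k\notin\{0,1\}$ we conclude that

$$h_{ik}(v)\le e^{2n\Delta-\rho/(2\beta)}\le e^{-\rho/(4\beta)}\le n^{-5}.$$

Summation gives the bound. The same argument applies with a larger $\rho$. □

## 4. Departure from the uniform matrix

In this section the instance and $\rho$ are fixed. Constants may depend on them, on $c_0$, and on the direction $\xi$ below. Write

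$$v_{ik}=\frac{1+u_{ik}}n,\qquad\tau=\frac{\beta_*}\beta-1,\qquad A=\frac{\mathcal L}{n\beta}.$$

By Lemma 2, the eigenspace $V_0\subset V$ of $\mathcal L$ for the eigenvalue $Z$ consists of the matrices

$$X_{ik}=\operatorname{Re}\big(ae^{\mathrm i\omega(i-k)}+be^{\mathrm i\omega(i+k)}\big),\qquad a,b\in\mathbb C .$$

Let $V_1$ be its orthogonal complement in $V$. For $\xi\in V$, let $a(\xi),b(\xi)$ be the coefficients of its projection onto $V_0$. The next lemma shows that the larger of the two waves suppresses the other.

**Lemma 4.** Let $|b(\xi)|<|a(\xi)|$, and let $r>0$ be sufficiently small. Consider a sequence of admissible trajectories with a common $c_0$, for which $\tau\ge0$ tends to zero and $u^0=\sigma\xi'$, where $\sigma\to0^+$ and $\xi'\to\xi$. Along a subsequence, one can choose an iterate from each trajectory so that these iterates converge to a circulant matrix with profile

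$$p(x)=1+\operatorname{Re}(ae^{\mathrm i\omega x})+O(r^2),\qquad r\le|a|\le2r,\qquad\arg\frac a{a(\xi)}=O(r).$$

The implied constants do not depend on $r$.

**Proof.** *Expansion of one step.* Write $h(v)=(1+H)/n$. Products and logarithms of matrices are taken entrywise. The matrix $H\in V$ is determined by $\Pi\ln(1+H)=y$, where $y=Au$. Thus

$$H=y+\tfrac12\Pi y^2+\Pi\big(\tfrac12y\,\Pi y^2-\tfrac13y^3\big)+O(\|y\|^4).\tag{4}$$

The product of the two waves in $X$ is a function of $i$ plus a function of $k$, so $\Pi$ annihilates it. Therefore, at $\tau=0$, the equation $\Phi=A\Phi+\frac12\Pi X^2$ is solved by

$$\Phi(X)_{ik}=\frac{\operatorname{Re}\big(a^2e^{2\mathrm i\omega(i-k)}+b^2e^{2\mathrm i\omega(i+k)}\big)}{4(1-\kappa_2)} ,$$

and $\Phi(X)\in V_1$. We use the coordinates $u=X+\Phi(X)+z$ with $z\in V_1$.

For $z=0$ and $\tau=0$, the cubic part of (4) is $\Pi(X\Phi(X)-X^3/3)$. Its $a$-coefficient is

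$$\big(\Gamma|a|^2-\tfrac12|b|^2\big)a,\qquad\Gamma=\frac1{8(1-\kappa_2)}-\frac14 ,$$

and its $b$-coefficient is obtained by exchanging $a$ and $b$. Since $1-\kappa_2\le C\delta$ by Lemma 2, we have $\Gamma\ge1$. With primes denoting the next iterate, a step of length $\theta$ has the form

$$\begin{aligned}
a'&=a\big[1+\theta(\tau+\Gamma|a|^2-\tfrac12|b|^2)\big]+R_a,\\
b'&=b\big[1+\theta(\tau+\Gamma|b|^2-\tfrac12|a|^2)\big]+R_b,\\
z'&=(1-\theta)z+\theta Az+R_z .
\end{aligned}\tag{5}$$

The remainders are analytic, uniformly for $\theta\in[c_0,1]$. Every Taylor monomial of $R_a$ or $R_b$ has a factor of type $Xz$, $z^2$, $X^4$ or $\tau X^3$. Every monomial of $R_z$ has a factor of type $Xz$, $z^2$, $X^3$ or $\tau X^2$. By Lemma 2, the linear map in the last line of (5) is a uniform contraction on $V_1$ for small $\tau$.

Let $z_\perp$ be the component of $z$ orthogonal to the circulant matrices. An iterate is circulant exactly when $b=0$ and $z_\perp=0$, and (1) preserves this property. Hence $R_b$ and $(R_z)_\perp$ vanish when $b=0$ and $z_\perp=0$.

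*Estimates for one step.* Put

$$s=|a|,\qquad E=\|z\|+s^3+\tau s^2,\qquad W=|b|+Ds\|z_\perp\| ,$$

where $D$ is a large constant. Choose $\vartheta$ strictly between $|b(\xi)|/|a(\xi)|$ and $1$. Choose $C_1\ge1$ so that $\|z\|\le C_1s$ at the starting points, after discarding finitely many trajectories. We may assume $\sigma,\tau,s_0<r$. We prove by induction that

$$\|z\|\le C_1s,\qquad W\le\vartheta s\tag{6}$$

hold up to and including the first time $t_*$ at which $s\ge r$.

Suppose that (6) holds and $s<r$. From (5), with a constant $\lambda<1$,

$$a'=a\big[1+\theta(\tau+\Gamma s^2-\tfrac12|b|^2)+O(E)\big],\qquad\|z'\|\le\lambda\|z\|+C(s^3+\tau s^2).\tag{7}$$

The mean value theorem in $(b,z_\perp)$ gives

$$\begin{aligned}
|b'|&\le|b|\big[1+\theta(\tau+\Gamma|b|^2-\tfrac12s^2)+CE\big]+Cs\|z_\perp\|,\\
\|z_\perp'\|&\le\lambda\|z_\perp\|+C|b|\big(\|z\|+s^2+\tau s\big).
\end{aligned}$$

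Note that $s'/s=1+O(r)$. Take $D$ large and then $r$ small, so that $C+D\lambda s'/s\le D(1+\lambda)/2$. The last two estimates then give, with a new constant $C$,

$$W'\le W\big[1+\theta(\tau+\Gamma|b|^2-\tfrac12s^2)+CE\big].$$

Comparing this with (7) and using $|b|\le\vartheta s$, we obtain

$$\frac{W'}{s'}\le\frac Ws\exp(-cs^2+CE).\tag{8}$$

*Summation.* Let $S=\sum(\tau s+s^3)$, where the sum runs over an initial segment of steps at which (6) holds and $s<r$. The contraction in (7) gives $\sum E\le C(\sigma+S)$. Since $\Gamma\ge1$, (7) also gives $s'-s\ge c(\tau s+s^3)-CrE$. Summing, we find $cS\le2r+Cr(\sigma+S)$. For small $r$ it follows that

$$S\le Cr,\qquad\sum E\le Cr .\tag{9}$$

By (8) and (9), $W/s$ is at most $e^{Cr}$ times its initial value, which tends to $|b(\xi)|/|a(\xi)|$. So the second inequality in (6) persists. The first persists by (7), because $\lambda<1$ and $s'/s=1+O(r)$. This completes the induction.

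By (7) and (9), $s_t\ge s_0e^{-Cr}$ before $t_*$. Since $S$ is bounded, $t_*$ is finite. At that time $r\le s\le2r$ and $\|z\|\le C(\sigma+r^3)$. The argument of $a$ has changed by $O(\sum E)=O(r)$.

Finally, let $\hat s=\max(s_0,\sqrt\tau)$, which tends to zero. After the last time before $t_*$ at which $s\le\hat s$, we have $\tau\le s^2$. Each such step increases $\ln s$ by at most $C(s^2+E)$. Hence

$$C\sum_{t<t_*}s_t^2\ge\ln\frac r{2\hat s}-Cr\longrightarrow\infty .$$

By (8), $b$ and $z_\perp$ at time $t_*$ tend to zero along the sequence of trajectories. Any convergent subsequence of the iterates at time $t_*$ has the required limit. □

## 5. Global convergence at the critical parameter

List the elements of $\mathbb Z_n$ by increasing circular distance from $1/4$:

$$0,\ 1,\ -1,\ 2,\ -2,\ \ldots,\ n/2 .\tag{10}$$

Call $p$ *$m$-peaked* if $p(x)\ge p(y)$ whenever $x$ precedes $y$ in (10) and $x\equiv y\pmod m$.

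Throughout this section we consider an admissible trajectory with $\beta=\beta_*$. We assume that $v^0$ is circulant, that its profile decreases strictly along (10), and that $e(v^0;\beta_*)\le e(U;\beta_*)$.

By Lemma 1, the trajectory converges to a circulant stationary point. Let $p$ be the profile of this limit. It is not constant, since otherwise (2) would force $v^0=U$. Write $\langle\cdot\rangle$ for the average over $\mathbb Z_n$, and put

$$u=p-1,\qquad\ell=\ln p,\qquad g=u-\ell\ge0,\qquad G=\langle g\rangle=-\langle\ell\rangle>0 .$$

Stationarity then reads

$$\ell=\frac{K*p}Z-\kappa_0-G .\tag{11}$$

**Lemma 5.** The profile $p$ is $m$-peaked, and $p(x)\le Z/\rho$ for $x\notin\{0,1\}$.

**Proof.** We first show that the convolution of an $m$-decreasing function $J$ with an $m$-peaked function $f$ is $m$-peaked, for either value of $m$. Let $x$ precede $y$, with $x\equiv y\pmod m$. Then

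$$(J*f)(x)-(J*f)(y)=\sum_{z:\,|z-x|<|z-y|}\big(J(x-z)-J(y-z)\big)\big(f(z)-f(x+y-z)\big).$$

The half circle over which we sum contains $1/4$, so $z$ precedes $x+y-z$. Both factors in each term are therefore nonnegative. By Lemma 2, all profiles $p_t$ of the trajectory are $m$-peaked, and so is $p$.

Fix $x\notin\{0,1\}$, and let $x_0\in\{0,1\}$ have the same parity. Put $D_t=p_t(x_0)-p_t(x)$, and let $\tilde p_t$ be the profile of $h(v^t)$. Since $K_0*p_t$ is 2-peaked, $\ln\tilde p_t(x_0)-\ln\tilde p_t(x)\ge\rho D_t/Z$. Hence

$$\tilde p_t(x_0)-\tilde p_t(x)\ge\frac\rho Z\,\tilde p_t(x)D_t .$$

As $D_0>0$, all $D_t$ are positive. If $p(x)>Z/\rho$, then $\tilde p_t(x)\to p(x)$ and $\theta_t\ge c_0$ make $D_t$ grow geometrically for large $t$. This contradicts $D_t\le n$. □

**Lemma 6.** In Example 2 there is a constant $C_2$ such that

$$p(x)\le\frac{CLZ}{|x|^2}\quad(3\le|x|\le L/2),\qquad u(x)\le\min\Big(1,\frac{C\nu n^2}{|x|^2}\Big)\quad(|x|\ge C_2L).$$

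**Proof.** Let $I=\{1,\ldots,n/2-1\}$. The odd function

$$s(x)=\big[p(x-1)-p(x+1)\big]+\big[p(1-x)-p(-1-x)\big]$$

has both brackets nonnegative on $I$. It does not vanish identically there, since $p(0)>p(n/2)$. The matrix

$$M(x,y)=\frac{K(x-y)-K(x+y)}Z,\qquad x,y\in I,$$

is symmetric and nonnegative, and $M(x,x+1)>0$.

Take the same four-term difference in (11), and use $\ln t-\ln t'\le(t-t')/t'$ and $p(x+1)\ge p(-x-1)$. This gives

$$(Ms)(x)\le\frac{s(x)}{p(-x-1)},\qquad x\in I .$$

A zero of $s$ would spread to its neighbors, so $s>0$ on $I$.

We now apply the Schur test, which rests on the inequality $2\varphi(x)\varphi(y)\le\varphi(x)^2s(y)/s(x)+\varphi(y)^2s(x)/s(y)$. For $\varphi$ supported on $\{1,\ldots,R-1\}$, where $2\le R\le n/2$, it yields

$$\varphi^{\mathrm T}M\varphi\le\sum_{x\in I}\varphi(x)^2\frac{(Ms)(x)}{s(x)}\le\frac{\|\varphi\|^2}{p(-R)} .\tag{12}$$

If $R\le L/2$, Lemma 2 gives $M(x,y)\ge2\min(x,y)/(LZ)$ for $x,y<R$. Taking $\varphi=1$ on $\{1,\ldots,R-1\}$, we get $p(-R)\le CLZ/R^2$.

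For general $R$, take $\varphi(x)=\sin(\pi x/R)$ on $\{1,\ldots,R-1\}$, and let $\bar\varphi$ be its odd extension to $\mathbb Z_n$. Then $\|\bar\varphi(\cdot+y)-\bar\varphi\|^2\le C|y|^2\|\bar\varphi\|^2/R^2$, and so

$$\frac{\varphi^{\mathrm T}M\varphi}{\|\varphi\|^2}=\kappa_0-\sum_yK(y)\frac{\|\bar\varphi(\cdot+y)-\bar\varphi\|^2}{2Z\|\bar\varphi\|^2}\ge1-\frac{CL^3}{ZR^2}.$$

Since $Z\ge L$, the right side is at least $1/2$ once $R/L$ exceeds a constant. In that range (12) gives $p(-R)\le1+\min(1,C\nu n^2/R^2)$. Both assertions follow on taking $R=|x|-1$, because then $p(x)\le p(-R)$. □

In Example 1, Lemma 5 gives $u(x)\le Z/\rho-1\le C\nu$ for $|x|\ge2$. Thus in both examples

$$u(x)\le\frac{C\nu n^2}{|x|^2}\qquad\text{for }|x|\ge C\delta n .\tag{13}$$

The next lemma shows that the trajectory cannot stop at a profile of moderate amplitude.

**Lemma 7.** For every $G_0>0$, we have $G>G_0$ if $\delta$ is sufficiently small in terms of $\alpha$ and $G_0$.

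**Proof.** By (11), $\langle u\,(K*u)\rangle=Z\langle u\ell\rangle$. The value of $e$ at the limit, minus its value at $U$, is therefore

$$Z\langle p\ell\rangle-\tfrac12\langle u\,(K*u)\rangle=\tfrac Z2\big\langle(p+1)\ell-2u\big\rangle ,$$

and this is nonpositive. Pointwise we have

$$3\big((p+1)\ell-2u\big)-g\ell=(2\ell-6)e^\ell+\ell^2+4\ell+6\ge0 .$$

Indeed, this function of $\ell$ vanishes at zero together with its first two derivatives, and its third derivative is $2\ell e^\ell$. Hence $\langle g\ell\rangle\le0$.

Write $\hat u_j=\langle ue^{-\mathrm ij\omega x}\rangle$. For $j\ne0$, (11) gives $\hat\ell_j=\kappa_j\hat u_j$ and $\hat g_j=(1-\kappa_j)\hat u_j$. By Parseval's identity, $\langle g\ell\rangle\le0$ becomes

$$\sum_{j\ne0}\kappa_j(1-\kappa_j)|\hat u_j|^2\le G^2 .\tag{14}$$

All terms on the left are nonnegative by Lemma 2.

Suppose that the lemma fails. Then $G\le G_0$ along a sequence of instances with $\delta\to0$, and hence with $\nu\to0$ and $n\to\infty$. For the rest of the proof, constants may also depend on $G_0$. For each fixed $j\ne0$, (14) gives

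$$|\hat g_j|^2/G^2\le(1-\kappa_j)/\kappa_j\longrightarrow0 .$$

So the probability measures on $\mathbb R/\mathbb Z$ with mass $g(x)/(nG)$ at $x/n$ converge weakly to the uniform measure. In particular,

$$\text{the average of }g/G\text{ over any fixed arc tends to }1.\tag{15}$$

We first deduce that $G$ is very small. By (15), some $x\in[n/6,n/3]$ has $g(x)\ge G/2$. Since $g\le u^2$ when $|u|\le1/2$, we get $|u(x)|\ge c\sqrt G$. By Lemma 5, the same bound holds at all points of the same parity in $[0,n/6]$ if $u(x)>0$, and in $[n/3,n/2]$ if $u(x)<0$. Thus

$$\langle|u|\rangle\ge c\sqrt G .\tag{16}$$

For $u\ge0$ we have $g\ge u^2/(2+2u)$, so $u_+\le2\sqrt g+4g$. Since $\langle|u|\rangle=2\langle u_+\rangle$, the Cauchy–Schwarz inequality gives $\langle|u|\rangle\le C\sqrt G$.

Now fix a small $t>0$. Apply the same estimate on the arc $|x|\le tn$, using (15), and apply (13) outside that arc. Far enough along the sequence,

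$$\langle|u|\rangle\le Ct\sqrt G+C\nu/t^2 ,$$

with $C$ independent of $t$. Choosing $t$ small and comparing with (16), we obtain $G=O(\nu^2)$.

By (14) and Lemma 2,

$$\sum_{j\ne\pm1}|\hat\ell_j|^2\le G^2+CG^2/\nu=o(G),\qquad|\hat\ell_1|=|\hat u_1|\le C\sqrt G .$$

Along a subsequence, $\ell(x)/\sqrt G$ therefore differs by $o(1)$ in mean square from $\psi(x/n)$, where $\psi(t)=\operatorname{Re}(Be^{2\pi\mathrm it})$ for a fixed $B\in\mathbb C$.

The function $\psi$ has a zero other than $0$ on $\mathbb R/\mathbb Z$. Choose a closed arc around this zero that avoids $0$ and on which $|\psi|\le1/2$. On that arc, (13) eventually gives $\ell\le u\le1$, and hence $g=e^\ell-1-\ell\le\ell^2$. The average of $g/G$ over the arc then has upper limit at most $1/4$. This contradicts (15). □

**Theorem 1.** Let $\delta$ be sufficiently small in terms of $\alpha$, and let $n$ be sufficiently large. In either example, every trajectory satisfying the assumptions of this section converges to a matrix $v$ with $\mu(v)\le n^{-3}$.

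**Proof.** Let $f=p/n$. We first show that

$$\sum_{x\notin\{0,1\}}f(x)\le e^{2-G}+C\delta .\tag{17}$$

In Example 1, Lemma 5 gives $(K*p)(x)\le\rho p(x)+2n\le2Z$ for $x\notin\{0,1\}$. By (11), $p(x)\le e^{2-G}$ there, which proves (17).

In Example 2, $K$ is supported on $|x|\le L$. For $|x|\ge(C_2+1)L$, Lemma 6 therefore gives $(K*p)(x)\le2\kappa_0Z$, and again $p(x)\le e^{2-G}$. For the other $x\notin\{0,1\}$, Lemmas 5 and 6 give

$$p(x)\le\min\Big(\frac Z\rho,\frac{CLZ}{|x|^2}\Big).$$

Here the second bound extends to $|x|>L/2$ by monotonicity, and to $|x|\le2$ because $\rho L\ge1$.

If $\rho\ge L$, then $Z/\rho\le3$, and these points carry $f$-mass at most $CL/n\le C\delta$. If $\rho<L$, then $Z\le3L$. Splitting the sum at $|x|=\sqrt{L\rho}$ bounds their mass by

$$\frac{CZ}n\sqrt{\frac L\rho}\le\frac{CL^{3/2}}{n\rho_0^{1/2}}\le C\delta^{3/2}.$$

This proves (17). It is this estimate that dictates the choice of $L$.

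By Lemma 7, the right side of (17) is at most $\alpha/24$ for small $\delta$. Let $\bar f$ be $f$ conditioned on $\{0,1\}$. Since $0\le K\le2+\rho$ and $\rho\ge\alpha$,

$$|K*f-K*\bar f|\le(2+\rho)\alpha/24\le\rho/8 .$$

By (3), $(K*f)(x)\le\max(K*f)-\rho/4$ for $x\notin\{0,1\}$. As $f$ is proportional to $\exp((K*f)/\beta_*)$, we get $f(x)\le e^{-\rho/(4\beta_*)}\le n^{-5}$ at these points. Summing over the entries of $v$ gives $\mu(v)\le n^{-3}$. □

## 6. The lower bounds

**Theorem 2.** The following statements hold for all sufficiently large $n$ divisible by four, with exact line search or with the Armijo rule.

1. There are $n$ points in $\mathbb R^3$, with diameter between $1/2$ and $1$, on which slow annealing returns a tour of length at least $(n/200)\,\mathrm{OPT}$ for every $\rho\ge Cn$. The constant $C$ is absolute.
2. Fix $\alpha\in(0,1]$. For each $\rho_0\in[\alpha,n]$ there is a metric on $n$ cities, with diameter one, on which slow annealing returns a tour of length at least
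$$c\,n^{2/3}\rho_0^{1/3}\,\mathrm{OPT}$$
for every $\rho\ge\rho_0$. The constant $c>0$ and the threshold for $n$ depend only on $\alpha$.
3. There is a metric on $n$ cities on which slow annealing returns a tour of length at least $cn\,\mathrm{OPT}$ for every $\rho$ that makes $e_0$ concave on $P$. The constant $c>0$ is absolute. In particular, this holds for the softassign iteration with any such $\rho$.

**Proof.** Fix $\delta$ so that the results of Sections 3–5 apply. We show that slow annealing returns the zigzag tour in both examples.

Shifting the positions, reversing the positions, and the map $(i,k)\mapsto(-i,-k)$ preserve $e$ and commute with $h$. They also preserve the zigzag tour as a cycle. Let $\Omega$ be the union of the images of $\{v\in P:\mu(v)\le n^{-2}\}$ under the group they generate. Lemma 3 applies to each of these images.

Call $Y\in P$ *generic* if, for $\xi=n(Y-U)$, the numbers $a(\xi)$ and $b(\xi)$ are nonzero, have different moduli, and have arguments that are not multiples of $\omega/2$. Generic points form an open set of full measure. Given $\zeta>0$, choose a compact set $\Xi$ of generic points with $\Pr(Y_q\in\Xi)\ge1-\zeta$.

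Convexity of $e(\cdot\,;\beta_0)$ at $U$ implies $\beta_0\ge\beta_*$. Take $c_0$ from Lemma 1 for $\beta\in[\beta_*/2,\beta_0]$ and starting entries at least $1/(2n)$.

*Claim.* There is $\tau_0>0$ such that, if $0\le\tau\le\tau_0$, $0<\sigma\le\tau_0$ and $Y\in\Xi$, then every admissible trajectory with constant $c_0$ starting from $(1-\sigma)U+\sigma Y$ meets $\Omega$.

Suppose not. Then there is a sequence of such trajectories avoiding $\Omega$, with $\tau\to0$, $\sigma\to0$, and $Y$ tending to a generic point. Let $\xi$ correspond to that point. The three symmetries respectively rotate $a$ by multiples of $\omega$, exchange $a$ and $b$, and conjugate $a$. We may therefore assume that

$$|b(\xi)|<|a(\xi)|,\qquad a(\xi)=|a(\xi)|e^{-\mathrm i\omega\phi},\qquad0<\phi<\tfrac12 .$$

The function $\cos\omega(x-\phi)$ decreases strictly along (10). By Lemma 4 with $r$ small, suitable iterates converge to a circulant matrix whose profile also decreases strictly along (10). By (2), the value of $e(\cdot\,;\beta_*)$ at this matrix is at most $e(U;\beta_*)$.

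Pass to a diagonal subsequence along which each of the subsequent step lengths converges. The subsequent iterates then converge term by term to an admissible trajectory with $\beta=\beta_*$, to which Theorem 1 applies. This trajectory has $\mu<n^{-2}$ after finitely many steps. So do the approximating trajectories, which is a contradiction. The claim is proved.

Now let $\eta>1/(1+\tau_0)$, and let $q_*$ be the first index with $\beta_{q_*}\le\beta_*$. At this stage $0\le\tau\le\tau_0$.

For each of the finitely many $q<q_*$, the derivative of $h$ at $U$ has norm less than one on $V$, by Lemma 2. So $h$ is a contraction on a ball about $U$. For small $\sigma$, each of these stages starts in the interior of its ball and ends at $U$.

If $Y_{q_*}\in\Xi$, the claim shows that stage $q_*$ meets $\Omega$. After applying a symmetry, some iterate has $\mu\le n^{-2}$. Since $\mu$ is linear, Lemma 3 shows that this inequality persists through the stage, and that the limit has $\mu\le n^{-3}$. A perturbation raises $\mu$ by at most $n\sigma$. For $\sigma\le n^{-4}$, the same reasoning therefore applies to every later stage. The run thus returns the zigzag tour with probability at least $1-\zeta$.

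Parts 1 and 2 now follow from the ratios computed in Section 3.

For part 3, use Example 2 with $\alpha=1$ and $\rho_0=\delta^{3/2}n/3$. Then $L\ge\rho_0$ for large $n$. Concavity of $e_0$ requires the eigenvalue $\rho-2\lambda_1$ of $\mathcal L$ to be nonnegative. Hence $\rho\ge2\lambda_1\ge L\ge\rho_0$, and the bound of part 2 applies. □

The tour is settled at the first stage with $\beta_q\le\beta_*$. By Lemma 3, raising $\rho$ afterwards at any $\beta\le\beta_*$ in order to force an integer solution cannot change it. We finally show that neither exactly solved stages nor exactly circulant distances are needed.

**Theorem 3.** Fix one of the instances, and fix $\rho,\beta_0,\zeta,\eta,\sigma$ as in the proof of Theorem 2. There is $\varepsilon_0>0$ such that the run still returns the zigzag tour with probability at least $1-\zeta$ under both of the following changes:

- each stage stops at its first iterate with $\|h(v)-v\|<\varepsilon$, where $0<\varepsilon\le\varepsilon_0$;
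- each distance is altered by at most $\varepsilon_0$, keeping $d_{ij}=d_{ji}\ge0$.

**Proof.** We show that, for small $\varepsilon_0$, every run with $Y_{q_*}\in\Xi$ returns the zigzag tour. Otherwise there is a sequence of failing runs in which the tolerances and alterations tend to zero and $Y_{q_*}$ converges in $\Xi$.

The matrix $U$ remains a fixed point of $h$, and the contractions used for $q<q_*$ persist. The outputs of these stages therefore tend to $U$.

Continue the iteration of stage $q_*$ beyond its stopping time. Along a subsequence, the iterates converge term by term to an admissible trajectory of the unaltered instance. By the claim and Lemma 3, after a symmetry this trajectory has $\mu<n^{-2}$ from some time on.

If the stopping times are bounded along a subsequence, we may take them to be constant. The limiting trajectory is stationary from that time on, so the outputs eventually have $\mu<n^{-2}$. If instead the stopping times tend to infinity, the runs reach $\mu<n^{-2}$ before stopping, and Lemma 3 keeps them there.

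In either case the output $v$ satisfies $\mu(v)\le\mu(h(v))+n\varepsilon\le n^{-3}+n\varepsilon$. For $\varepsilon,\sigma\le n^{-4}$, the next stage starts with $\mu\le3n^{-3}\le n^{-2}$. By Lemma 3 and induction, so does every later stage. These runs return the zigzag tour, a contradiction. □

## 7. Conclusions

Slow cooling does not turn the convergence theory of the Lagrange and barrier function algorithm into a useful worst-case guarantee. In the annealing model of Section 2, the ratio on metric instances can be $\Omega(n^{2/3})$ as soon as $\rho$ is a fixed fraction of the diameter. When $\rho$ makes the objective concave, the worst-case ratio is $\Theta(n)$. In that regime the relaxation has an optimal tour among its global minimum points, so the loss is caused by the continuation itself.

The thresholds for $\eta$, $\sigma$ and $\varepsilon$ come from compactness and depend on the instance. The theorems therefore make no assertion about a prescribed setting such as $\eta=0.95$ and $\varepsilon=0.01$, or about runs that rely on stopping error alone to leave $U$. It remains open whether the Euclidean bound holds in the plane, whether the exponent $2/3$ can be raised, and what the worst-case ratio is when $\rho$ is a vanishing fraction of the diameter.
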